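# Tight Trade-offs Between Team Size and Speed in Online Multi-Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact online gradient descent tracks the minimizer of a convex cost with dynamic regret linear in the path length and the cumulative error. This paper determines how far such guarantees extend to the task that motivates them: keeping every target close to some member of a speed-limited team.

Consider $N$ agents of speed $v$ and $m>N$ targets of speed $\sigma\le v$, all starting at the origin. The targets stay within distance $R$ of it, can always be covered by $n\le N$ balls of radius $\eta$, and are observed with error at most $\varepsilon$. Assume $\sigma,\eta,\varepsilon\le R$. For $N<2^{n-1}$, the minimax steady-state coverage error is of order $\sigma+\eta+\varepsilon+R(\sigma/v)^\ell$. Here $\ell$ is the largest integer such that every product of $\ell$ positive integers with sum $n+\ell-1$ is at most $N$. When $\eta=0$ and $\varepsilon\le\sigma$, the minimax dynamic regret for target path length $W\ge\sigma$ and cumulative error $E$ is of order $W+E+W\min\{W,R\}\sigma^{\ell-1}/v^\ell$. The last term of each rate disappears when $N\ge2^{n-1}$ and $v\ge2100n^2\sigma$.

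The hidden constants depend only on $n$ and $N$. The upper bounds are attained by a deterministic algorithm that knows the problem parameters. The lower bounds hold for randomized algorithms, even on a line.

**Index Terms:** Multi-target tracking, dynamic regret, minimax lower bounds, mobile facility location.

## I. Introduction

A team of robots that follows a crowd of targets must divide whenever the crowd does. Derenick, Spletzer and Hsieh [2] plan such motion by solving a convex program in every time slot. Bedi, Sarma and Rajawat [1] replace that program by one step of inexact online gradient descent (IOGD), and their simulations show teams splitting to follow diverging targets.

The theory in [1] concerns convex costs. For a class with quadratic growth, it gives dynamic regret $\mathcal O(1+W_K+E_K)$, where $W_K$ is the path length and $E_K$ is the cumulative gradient error. It also gives steady-state error $\mathcal O(\sigma+\varepsilon)$, where $\sigma$ and $\varepsilon$ bound the drift and the error in one slot. Neither bound involves the size of the domain.

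The distance from the worst-covered target to its nearest agent is not convex in the agent positions. This is harmless when each target can have its own agent, as in the experiments of [1]. This paper studies the remaining case, in which the targets outnumber the agents but travel in at most $n$ groups. We ask what any online algorithm can guarantee, as a function of the team size $N$ and the speed $v$.

The obstacle is that the team does not know which group will split next. Suppose a group splits into $b$ subgroups that move apart. One of them is accompanied by at most a $1/b$ share of the agents. It can split again, at a scale smaller by a factor of order $\sigma/v$, before help arrives. A $b$-way split creates $b-1$ new groups, and the shortages at successive scales multiply. This leads to the quantity

$$
\Pi(n,h):=\max\Big\{b_1\cdots b_h:\ b_1,\dots,b_h\in\mathbb Z_{\ge1},\ \sum_{r=1}^h(b_r-1)\le n-1\Big\}. \tag{1}
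$$

The main contribution is to show that (1) governs the problem exactly. A team of $\Pi(n,h)$ agents gains $h$ factors of $\sigma/v$, however the groups split, merge and exchange members. A smaller team does not. The same exponent determines both the tracking error and the dynamic regret.

Sec. II formulates the problem, and Sec. III presents the algorithm. Upper and lower bounds are developed in Secs. IV and V. The tracking error is characterized in Sec. VI, and Sec. VII discusses implications. The lemmas are proved in the appendices.

### A. Related work

Dynamic regret for convex costs goes back to [3]. Bounds linear in the path length appear in [4], [5], and with gradient errors in [1]. A budget on the learner's total movement is studied in [6]. These works concern a single decision vector and convex costs.

The closest results are in mobile facility location. Bounded-velocity approximations are known for one center [7] and for two centers [9], [10]. Durocher [8] showed that with $N=n\ge3$ facilities, no finite speed gives a finite approximation factor; see also [11, App. A]. Our lower bound builds on the idea of that example, in which a spare facility is far from the place where it is suddenly needed. If the speed is unrestricted and only continuity is required, $n$ facilities achieve a factor of two [11]. We borrow the maximal-matching argument of [11, Lemma 7] in Lemma 3. Clustering moving points at geometrically spaced scales is standard; see [12].

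The mobile server problem [13] also has a speed limit. It has one request per round and compares teams of equal size. Online clustering with a movement cost, in place of a speed limit, is studied in [14], [15].

To our knowledge, these works do not determine how additional agents trade against speed, and do not give the minimax regret for the coverage cost. Table I summarizes the comparison.

**Table I. Guarantees for tracking**

| Reference | Setting | Error | Regret |
|---|---|---|---|
| [1] | Convex, quadratic growth | $\mathcal O(\sigma+\varepsilon)$ | $\mathcal O(1+W+E)$ |
| [9], [10] | $N=n=2$, bounded speed | Constant factor | – |
| [8] | $N=n\ge3$, bounded speed | No finite factor | – |
| [11] | $N=n$, unbounded speed | Factor 2 | – |
| This work | $n\le N<2^{n-1}$, $v\ge\sigma$ | $\Theta(\sigma+\eta+\varepsilon+R(\sigma/v)^\ell)$ | $\Theta(W+E+W\min\{W,R\}\sigma^{\ell-1}/v^\ell)$ |
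| This work | $N\ge2^{n-1}$, $v\ge2100n^2\sigma$ | $\Theta(\sigma+\eta+\varepsilon)$ | $\Theta(W+E)$ |

The last two rows assume $m>N$ and the parameter ranges of Theorems 2 and 3. In particular, their regret entries are for $\eta=0$ and $\varepsilon\le\sigma$.

**Notations:** The Euclidean norm on $\mathbb R^p$ is $\|\cdot\|$, and $[m]=\{1,\dots,m\}$. For two lists of $m$ points, $|y-y'|:=\max_j\|y^j-y'^j\|$. We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on $n$ and $N$, or if both are infinite.

## II. Problem Formulation

### A. System model

At slot $k$ the targets are at $y_k=(y_k^1,\dots,y_k^m)$ and the agents are at $x_k=(x_k^1,\dots,x_k^N)$, all in $\mathbb R^p$. All start at the origin at $k=0$. In slot $k\ge1$ the learner chooses $x_k$ subject to

$$
\|x_k^i-x_{k-1}^i\|\le v,\qquad i\in[N]. \tag{2}
$$

It incurs the coverage cost

$$
f_k(x_k):=\max_{j\in[m]}\ \min_{i\in[N]}\|x_k^i-y_k^j\|,
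$$

and then receives estimates $\hat y_k$ of the target positions. Receiving $\hat y_k^j$ is equivalent to receiving an inexact gradient of $\frac12\|x-y_k^j\|^2$.

The benchmark $f_k^\star$ is the smallest radius with which $n$ balls can cover the targets at slot $k$. The dynamic regret is

$$
\mathbf{Reg}_K:=\sum_{k=1}^K\big(f_k(x_k)-f_k^\star\big).
$$

An *instance* is a sequence $\{y_k,\hat y_k\}$ fixed in advance. Algorithms may be randomized.

### B. Parameter variations and error bounds

Every instance satisfies the following for all $k$.

**A1. Error bound:** $|\hat y_k-y_k|\le\varepsilon_k\le\varepsilon$.

**A2. Bounded variation:** $|y_k-y_{k-1}|\le\sigma$, where $\sigma>0$.

**A3. Range:** $\|y_k^j\|\le R$ for all $j$, where $R=\infty$ is allowed.

**A4. Groups:** $f_k^\star\le\eta$.

The target path length and the cumulative error are

$$
W_K:=\sum_{k=1}^K|y_k-y_{k-1}|,\qquad E_K:=\sum_{k=1}^K\varepsilon_k .
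$$

**Remark 1.** In [1], the path length and the drift bound refer to a sequence of minimizers. Here they refer to the targets. The two notions agree for one target and one agent. Corollary 1 gives a lower bound that also holds under the definitions of [1].

### C. Problem statement

The minimax steady-state error is

$$
\mathsf{Err}:=\inf_{\text{algorithms}}\ \limsup_{K\to\infty}\ \sup_{\text{instances}}\ \frac1K\sum_{k=1}^K\mathbb E[f_k(x_k)].
$$

The minimax regret $\mathsf{Reg}(K,W,E)$ is the infimum over algorithms of the supremum of $\mathbb E[\mathbf{Reg}_K]$ over instances with $W_K\le W$ and $E_K\le E$.

Both quantities will be expressed through

$$
\ell:=\sup\{h\ge1:\ \Pi(n,h)\le N\}. \tag{3}
$$

We have $\Pi(n,1)=n$, and $\Pi(n,h)$ is nondecreasing in both arguments. Since $b\le2^{b-1}$, we also have $\Pi(n,h)\le2^{n-1}$, with equality for $h\ge n-1$. Thus $1\le\ell\le n-2$ if $n\le N<2^{n-1}$, and $\ell=\infty$ if $N\ge2^{n-1}$. When $\ell=\infty$, every term containing the exponent $\ell$ is read as zero, even if $R=\infty$.

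## III. Proposed Algorithm and Assumptions

Put $\Lambda:=2100n^2$. The last assumption concerns the team.

**A5. Team:** $n\le N<m$ and $v\ge\sigma$. If $N\ge2^{n-1}$, then also $v\ge\Lambda\sigma$.

The algorithm knows $n,\sigma,v,\eta,\varepsilon$ and a bound $\Delta$ on $\|y_k^j\|$, which must be finite if $\ell<\infty$. It does not know the individual $\varepsilon_k$. Define

$$
U:=\sigma+\eta+2\varepsilon+2\Delta(\Lambda\sigma/v)^\ell,\qquad \tau:=\lfloor U/\sigma\rfloor,\qquad u:=\sigma\tau,
$$

so that

$$
\eta+2\varepsilon+2\Delta(\Lambda\sigma/v)^\ell\le u\le U. \tag{4}
$$

Slots are grouped into blocks $I_t=\{(t-1)\tau+1,\dots,t\tau\}$. The algorithm summarizes each block by a snapshot of the targets. It maintains $N$ virtual *reserves*, placed so that any split can be met from nearby. It then moves the real agents without interrupting coverage.

### A. Snapshots

The snapshot $z_t$ is an estimate $\hat y_{k'}$, $k'\in I_t$, that minimizes $\sum_{k\in I_t}|\hat y_{k'}-\hat y_k|$.

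Let $C_t$ be an optimal set of at most $n$ centers for $z_t$, and let $r_t$ be its covering radius. We take $C_t$ inside the convex hull of $z_t$, which is possible by projection. Color each target by a nearest center, and discard unused centers.

Let $w_t:=\sum_{k\in I_t}|y_k-y_{k-1}|$. Let $\bar\varepsilon_t$ and $\bar f_t$ be the averages of $\varepsilon_k$ and $f_k^\star$ over $I_t$. For $t\le0$ these quantities and $z_t$ are zero, and $C_t=\{0\}$.

**Lemma 1.** *The snapshots satisfy*

$$
|z_t-z_{t-1}|\le4u,\qquad r_t\le u,\qquad \|z_t^j\|\le\Delta+\varepsilon. \tag{5}
$$

*Moreover, $|z_t-y_k|\le e_t:=3\bar\varepsilon_t+2w_t$ for every $k\in I_t$.*

### B. Reserves

This part is used when $v\ge\Lambda\sigma$. Time is counted in blocks, and target $j$ is regarded as being at $z_t^j$. Set

$$
B:=\lfloor3v/(\Lambda\sigma)\rfloor\ge3,\qquad \delta_h:=16uB^h\quad(h\ge1).
$$

A set of targets is *$\delta$-isolated* if each member is more than $\delta$ away from each non-member. It is *$\delta$-connected* if any two members are joined by a chain of members with steps of length at most $\delta$.

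For $t$ a multiple of $B^h$, let $\mathcal P_h(t)$ be the partition of $[m]$ into maximal $2\delta_h$-connected sets at the *earlier* time $t-B^h$. Its members are called *clusters*. The delay makes $\mathcal P_h(t)$ available in time to prepare for it.

Let $t$ be a multiple of $B^{h-1}$. A *level-$h$ plan* $\mathcal A$ at time $t$ is a family of disjoint nonempty sets of targets, called *cells*. Each cell is $\delta_h$-isolated at time $t$ and has a nonnegative integer *quota*. The total quota is $|\mathcal A|$. The plan with one cell $H$ of quota $a$ is written $(H,a)$.

For $h\ge2$, each cell is a union of clusters of $\mathcal P_{h-1}(t)$, as shown in Appendix A. The *refinement* of $\mathcal A$ is the level-$(h-1)$ plan whose cells are these clusters, with each quota divided among them as evenly as possible.

The *formation* of a level-1 plan places each cell's quota of reserves on that cell's lowest-numbered target. The formation of a higher-level plan is the formation of its refinement. All ties are broken by a fixed rule.

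A reserve on target $j$ *rides* it by staying at $z_t^j$. It *flies* to target $j'$ during $[t_1,t_2]$ by occupying

$$
(1-\theta_t)z_t^j+\theta_tz_t^{j'},\qquad \theta_t=\frac{t-t_1}{t_2-t_1}.
$$

Algorithm 1 turns one formation into another. A reserve rides its target unless instructed otherwise.

> **Algorithm 1:** $\mathrm{Relay}(h,t,G,\mathcal A,\mathcal A')$, acting during $[t,t+B^{h-1}]$
>
> **Input:** Level-$h$ plans $\mathcal A$ at time $t$ and $\mathcal A'$ at time $t+B^{h-1}$, each partitioning $G\subseteq[m]$. The call holds $\max\{|\mathcal A|,|\mathcal A'|\}$ reserves. All are on targets of $G$, and $|\mathcal A|$ of them are in the formation of $\mathcal A$.
>
> 1. If $h=1$, move $|\mathcal A'|$ reserves to the formation of $\mathcal A'$ in one step, and stop.
> 2. Let $\mathcal B,\mathcal B'$ be the refinements of $\mathcal A,\mathcal A'$. Partition $G$ into the minimal nonempty sets $H$ that are unions both of cells of $\mathcal B$ and of cells of $\mathcal B'$.
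> 3. For each $H$, let $\mathcal B_H,\mathcal B'_H$ be the restrictions to $H$, and put $a_H=\min\{|\mathcal B_H|,|\mathcal B'_H|\}$.
> 4. For each $H$ in parallel, make $B$ successive level-$(h-1)$ calls on $H$, passing through the $B+1$ plans $\mathcal B_H,(H,a_H),\dots,(H,a_H),\mathcal B'_H$.
> 5. Between the end of the first and the start of the last of these calls, fly $|\mathcal B'_H|-a_H$ unused reserves to a target of each $H$. They join the last call on $H$.

If $\ell<\infty$, the reserves execute $\mathrm{Relay}(\ell,t,[m],([m],N),([m],N))$ for $t=0,B^{\ell-1},2B^{\ell-1},\dots$

If $\ell=\infty$, they execute the same calls with $h$ in place of $\ell$ during $[0,B^h]$, for every $h$. Appendix C shows that these prescriptions agree with one another.

**Lemma 2.** *Under (A1)–(A5) with $v\ge\Lambda\sigma$, the reserve positions $q_t=(q_t^1,\dots,q_t^N)$ are well defined and depend only on $z_0,\dots,z_t$. They satisfy $\|q_t^i-q_{t-1}^i\|\le200nBu$. At every time $t$, the centers in $C_t$ can be assigned to distinct reserves, each within distance $65nBu$ of its center.*

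### C. Moving the agents

If $v\ge\Lambda\sigma$, form the *goal* $g_t=(g_t^1,\dots,g_t^N)$ from $q_t$ by moving each assigned reserve to its center. If $v<\Lambda\sigma$, let $g_t$ consist of $C_t$, padded with copies of the origin. Set $g_{-1}=g_0=0$, and define

$$
\lambda_t:=r_{t-1}+r_t+|z_t-z_{t-1}|\le6u .
$$

**Lemma 3.** *There is a permutation $\pi_t$ of $[N]$, determined by $z_0,\dots,z_t$, such that $\|g_{t-1}^i-g_t^{\pi_t(i)}\|\le v\tau$ for all $i$. Moreover, for each target $j$, one of the segments $[g_{t-1}^i,g_t^{\pi_t(i)}]$ lies entirely within distance $2\lambda_t$ of $z_t^j$.*

> **Algorithm 2:** Tracking with reserves
>
> Keep all agents at the origin during $I_1$. At the end of each block $I_t$, the agents occupy the points of $g_{t-1}$ in some order.
>
> 1. Compute $z_t$, $C_t$, $g_t$ and $\pi_t$.
> 2. During $I_{t+1}$, move the agent at $g_{t-1}^i$ to $g_t^{\pi_t(i)}$ at constant velocity.

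By Lemma 3, Algorithm 2 is online and obeys (2).

## IV. Regret and Error Bounds for the Proposed Algorithm

**Theorem 1.** *Under (A1)–(A5), Algorithm 2 satisfies $f_k(x_k)\le15U$ for every $k$. For every $K$, it also satisfies*

$$
\sum_{k=1}^Kf_k(x_k)\le4\sum_{k=1}^Kf_k^\star+27E_K+21\,\frac U\sigma\,W_K. \tag{6}
$$

*Proof.* Let $k\in I_{t+1}$ with $t\ge0$. Lemma 3 gives

$$
f_k(x_k)\le2\lambda_t+|z_t-y_k|. \tag{7}
$$

The snapshot $z_t$ is less than $2\tau$ slots old, so $|z_t-y_k|\le\varepsilon+2\sigma\tau\le3u$. Hence $f_k(x_k)\le15u\le15U$.

For (6), freeze the targets after slot $K$, which does not affect either side. The optimal covering radius is 1-Lipschitz with respect to $|\cdot|$. Lemma 1 therefore gives

$$
r_t\le\bar f_t+e_t,\qquad |z_t-z_{t-1}|\le e_{t-1}+e_t+w_t,\qquad |z_t-y_k|\le e_t+w_{t+1}.
$$

Substituting in (7),

$$
f_k(x_k)\le2\bar f_{t-1}+2\bar f_t+4e_{t-1}+5e_t+2w_t+w_{t+1}.
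$$

Now sum over $k\le K$. Each block has at most $\tau$ such slots, and blocks $t-1$ and $t$ end before slot $K$. The total is at most

$$
4\sum_{k\le K}f_k^\star+9(3E_K+2\tau W_K)+3\tau W_K .
$$

Finally, $\tau\le U/\sigma$. ∎

The coefficient of $E_K$ in (6) is an absolute constant. Only the coefficient of $W_K$ depends on the team.

## V. Lower Bounds and the Minimax Regret

The next lemma shows that a team can be kept short of agents for a constant fraction of the time. Define

$$
\beta:=3\lceil2nv/\sigma\rceil,\qquad\text{so that}\qquad 6nv/\sigma\le\beta\le9nv/\sigma .
$$

**Lemma 4.** *Suppose (A5) holds and $\ell<\infty$. For every integer $T\ge1$ there is a random motion of the targets along a line, lasting $3\beta^\ell T$ slots, with the following properties.*

1. *It starts and ends at the origin, satisfies (A2), and stays within distance $2\sigma\beta^\ell T$ of the origin.*
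2. *The targets always occupy at most $n$ points.*
3. *For every algorithm, even with exact observations and arbitrary initial agent positions, the expected average cost per slot is at least $\sigma T/(6nN3^\ell)$.*

We also need an elementary observation. Take $N+1$ equally spaced points on a segment of length $w$ starting at the origin, and call them the *$w$-grid*. For any $N$ agents, some grid point is at distance at least $w/(2N)$ from all of them. Thus a uniformly random grid point, independent of the agents, has expected distance at least

$$
\frac{w}{2N(N+1)} \tag{8}
$$

from the team.

**Theorem 2.** *Assume (A1)–(A5) with $\eta=0$ and $\varepsilon\le\sigma\le R$. For $\sigma\le W\le\sigma K$ and $0\le E\le\varepsilon K$,*

$$
\mathsf{Reg}(K,W,E)\asymp W+E+\frac{W\min\{W,R\}}{\sigma}\Big(\frac\sigma v\Big)^{\ell}. \tag{9}
$$

*Proof.* Let $\Delta=\min\{W,R\}$, which bounds the distance of each target from the origin up to slot $K$. Since $f_k^\star=0$, inequality (6) gives

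$$
\mathbf{Reg}_K\le27E+63W+42\,\frac{W\Delta}{\sigma}\Big(\frac{\Lambda\sigma}{v}\Big)^\ell .
$$

For the lower bound, it suffices to force each term of (9) separately, in expectation over a random instance.

*The term $W$.* Let $w=W/K\le\sigma$. At each odd slot, all targets jump to a fresh random point of the $w$-grid. At each even slot they return to the origin. The path length is at most $W$. By (8), the expected regret is at least $W/(4N(N+1))$.

*The term $E$.* Let $w=E/K\le\varepsilon$. All targets jump once to a random point of the $w$-grid and stay there, while every estimate equals zero. Then $W_K\le\sigma\le W$, and we may take $\varepsilon_k=w$. By (8), the expected regret is at least $E/(2N(N+1))$.

*The last term.* Let $\ell<\infty$. If $\Delta<3\sigma\beta^\ell$, this term is at most $3(9n)^\ell W$ and is already accounted for. Otherwise put

$$
T=\Big\lfloor\frac{\Delta}{3\sigma\beta^\ell}\Big\rfloor\ge\frac{\Delta}{6\sigma\beta^\ell}.
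$$

Run $\lfloor W/(3\sigma\beta^\ell T)\rfloor\ge1$ independent copies of the motion in Lemma 4 in succession, and then stop the targets. The copies last between $W/(2\sigma)$ and $W/\sigma\le K$ slots in total. Hence $W_K\le W$, and (A3) holds. The expected regret is at least

$$
\frac{W}{2\sigma}\cdot\frac{\sigma T}{6nN3^\ell}\ \ge\ \frac{W\Delta}{72nN\sigma}\Big(\frac{\sigma}{27nv}\Big)^\ell. \qquad∎
$$

## VI. Tracking Performance

When the targets never stop, the relevant measure is the steady-state error.

**Theorem 3.** *Assume (A1)–(A5) and $\sigma,\eta,\varepsilon\le R$. Then*

$$
\mathsf{Err}\asymp\sigma+\eta+\varepsilon+R\,(\sigma/v)^\ell. \tag{10}
$$

*Whenever the right side is finite, Algorithm 2 attains this order at every slot.*

*Proof.* The upper bound is Theorem 1 with $\Delta=R$. We again force each term separately.

For $\sigma$, use the first instance in the proof of Theorem 2 with $w=\sigma$. For $\varepsilon$, let all targets walk to a random point of the $\varepsilon$-grid and stay there, while the estimates remain zero. For $\eta$, let $N+1$ targets walk to the distinct points of the $\eta$-grid and stay there, with the other targets at the origin. This last instance satisfies (A4) and eventually costs at least $\eta/(2N)$ per slot.

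For the last term, let $\ell<\infty$. If $R<3\sigma\beta^\ell$, the term is at most $3(9n)^\ell\sigma$. If $3\sigma\beta^\ell\le R<\infty$, repeat the motion of Lemma 4 indefinitely with $T=\lfloor R/(3\sigma\beta^\ell)\rfloor$. This gives

$$
\mathsf{Err}\ge\frac{R}{36nN}\Big(\frac{\sigma}{27nv}\Big)^\ell .
$$

If $R=\infty$, then $T$ is arbitrary and $\mathsf{Err}=\infty$. ∎

## VII. Implications of the Results

### 1) Agents versus speed

The maximum in (1) is attained when the factors are as equal as possible. The error therefore falls as $v^{-1}$ with $n$ agents, as $v^{-2}$ with $\lfloor(n+1)^2/4\rfloor$ agents, and as $v^{-3}$ with about $n^3/27$ agents. Between consecutive thresholds, additional agents improve only the constants. For $n=10$ groups the thresholds are as follows.

| Exponent $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
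| Smallest $N$ | 10 | 30 | 64 | 108 | 162 | 216 | 288 | 384 | 512 |

### 2) The reach of the convex guarantees

Suppose $n\le N<\min\{m,2^{n-1}\}$, and fix the speeds. On a bounded region, regret of the form $\mathcal O(1+W+E)$ remains possible for $\eta=0$, but the coefficient of $W$ must grow linearly with $R$. On an unbounded region, the minimax regret is of order $W^2+E$ under the conditions of Theorem 2. Sublinear regret then requires $W=o(\sqrt K)$, and the minimax steady-state error is infinite.

This does not contradict the convex results in [1]. It shows that their analogues for the coverage cost fail for every algorithm obeying (2), whatever convex surrogate it uses.

The failure persists when the benchmark team must itself move slowly, as in the definitions of [1].

**Corollary 1.** *Suppose (A5) holds, $\ell<\infty$ and $R=\infty$. For every integer $T\ge1$ there is a random instance with exact observations such that the following hold.*

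1. *A clairvoyant team of $n$ agents, starting at the origin and moving at speed at most $\sigma$, covers all targets exactly at all times. It stops moving by slot $K=2\beta^\ell T$, so each of its agents travels at most $\sigma K$.*
2. *With probability at least $1/N$, any online team of $N$ agents has cost at least $\sigma T/(2n)$ in $T$ consecutive slots up to $K$.*

The expected regret in Corollary 1 is at least $\sigma T^2/(2nN)$. For fixed speeds, this is quadratic in the path length of the clairvoyant team.

## VIII. Conclusion and Future Work

We determined the minimax steady-state coverage error of a speed-limited team and, for exactly grouped targets with $\varepsilon\le\sigma$, its minimax dynamic regret. Both are controlled by the integer $\ell$ in (3).

Several questions remain open. The constants in the upper and lower bounds differ by factors polynomial in $N$ and $n^\ell$. For $\eta>0$, inequality (6) compares the learner with four times the benchmark, and the exact regret is not determined. Corollary 1 is not claimed to have the best dependence on $v$ when regret is measured by the clairvoyant team's path length. Finally, Algorithm 2 is centralized and solves an $n$-center problem in each block. It would be useful to know whether a distributed gradient method can attain the same exponent.

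## Appendix A. Preliminaries

**Even division.** Divide an integer $A\ge0$ as evenly as possible among several parts. Suppose a nonempty collection containing all but $b-1$ of the parts receives $a$ in total. Each omitted part receives at most $a+1$, so $A<b(a+1)$. Hence

$$
a\ge\lfloor A/b\rfloor. \tag{11}
$$

Appending a factor $b$ in (1) gives

$$
\Pi(c+b-1,h+1)\ge b\,\Pi(c,h). \tag{12}
$$

**Persistence of clusters.** By (5), the distance between two targets changes by at most $8u$ per block. The partition $\mathcal P_h(t)$ is computed at time $t-B^h$. Between that time and any time in $[t-B^h,t+B^h]$, distances change by at most $16uB^h=\delta_h$. Therefore:

> **(P)** Throughout $[t-B^h,t+B^h]$, every cluster of $\mathcal P_h(t)$ is $\delta_h$-isolated and $3\delta_h$-connected.

Since $3\delta_{h-1}\le\delta_h$, a $3\delta_{h-1}$-connected set that meets a $\delta_h$-isolated set is contained in it. In particular, each cell of a level-$h$ plan at time $t$ is a union of clusters of $\mathcal P_{h-1}(t)$. By (P), these clusters are valid cells of a level-$(h-1)$ plan.

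**Diameter.** At every time there are at most $n$ color classes, each of diameter at most $2u$. Consider a chain with steps at most $3\delta_h$ between two targets. Jump from its first member to the last member of the same color, take the next step of the chain, and repeat. No color is revisited. Hence:

> **(D)** A $3\delta_h$-connected set has diameter at most $2un+3\delta_h(n-1)\le4n\delta_h$.

## Appendix B. Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Consecutive snapshots are estimates taken less than $2\tau$ slots apart. Thus $|z_t-z_{t-1}|\le2\sigma\tau+2\varepsilon\le4u$. By (A1), (A4) and (4), we have $r_t\le\eta+\varepsilon\le u$. The third bound in (5) is immediate.

For $k,k'\in I_t$ we have $|\hat y_k-\hat y_{k'}|\le\varepsilon_k+\varepsilon_{k'}+w_t$. A minimum is at most an average, so the choice of $z_t$ gives

$$
\frac1\tau\sum_{k'\in I_t}|z_t-\hat y_{k'}|\le2\bar\varepsilon_t+w_t .
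$$

Now average the inequality $|z_t-y_k|\le|z_t-\hat y_{k'}|+\varepsilon_{k'}+w_t$ over $k'\in I_t$. ∎

*Proof of Lemma 3.* Join $c\in C_{t-1}$ to $c'\in C_t$ if $\|c-c'\|\le\lambda_t$. Choose a maximal matching in this bipartite graph.

Let $c$ and $c'$ be the centers of target $j$ at times $t-1$ and $t$. They are adjacent, and both lie within $\lambda_t$ of $z_t^j$. By maximality, at least one of them is matched. The segment of that matched pair has length at most $\lambda_t$, so it lies within $2\lambda_t$ of $z_t^j$. It remains to extend the matching to a permutation with short moves.

Each center occupies its own index in the corresponding goal. The matching therefore defines a partial injection $\pi_t$ on $[N]$ with at most $n$ pairs. It decomposes into cycles and maximal paths $i_0\to i_1\to\dots\to i_s$ with $s\le n$. Close each path by setting $\pi_t(i_s)=i_0$, and fix every index not yet used.

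Suppose $v\ge\Lambda\sigma$. Lemma 2 gives

$$
\|g_t^i-g_{t-1}^i\|\le D:=(200+2\cdot65)nBu=330nBu .
$$

For a closed path, consider the sequence

$$
g_t^{i_0},\ g_{t-1}^{i_0},\ g_t^{i_1},\ g_{t-1}^{i_1},\ \dots,\ g_t^{i_s},\ g_{t-1}^{i_s}.
$$

Its steps are alternately at most $D$ and at most $\lambda_t$. Thus every move under $\pi_t$ has length at most

$$
(n+1)D+6nu\le662n^2Bu\le662n^2\cdot\frac{3v}{\Lambda\sigma}\cdot\sigma\tau\le v\tau .
$$

Suppose instead that $v<\Lambda\sigma$. Then $\ell<\infty$ by (A5), and (4) gives $u\ge2(\Delta+\varepsilon)$. All goals lie within $\Delta+\varepsilon$ of the origin. Every move therefore has length at most $u\le v\tau$. ∎

## Appendix C. Proof of Lemma 2

Say that a level-$h$ call is *valid* if, throughout its closed time interval, $G$ has diameter at most $4n\delta_h$ and every cell of both plans is $\delta_h$-isolated.

**Step 1: Valid calls make valid subcalls.** Consider a valid call with $h\ge2$. Property (P) applies to both $\mathcal P_{h-1}(t)$ and $\mathcal P_{h-1}(t+B^{h-1})$ throughout its interval.

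Each set $H$ in line 2 is a union of clusters, so it is $\delta_{h-1}$-isolated. By minimality, these clusters are linked through overlaps between the two partitions. Hence $H$ is also $3\delta_{h-1}$-connected. By (D), its diameter is at most $4n\delta_{h-1}$. All subcalls are therefore valid.

Connectedness also shows that each $H$ lies inside one cell of $\mathcal A$ and inside one cell of $\mathcal A'$.

**Step 2: Valid calls can be executed.** We claim that a valid call ends with all its reserves on targets of $G$, and with $|\mathcal A'|$ of them in the formation of $\mathcal A'$. This is clear for $h=1$. For $h\ge2$ we use induction.

The formation of $\mathcal A$ is the union of the formations of the plans $\mathcal B_H$. So the first subcall on each $H$ can start with its $|\mathcal B_H|$ reserves. When it ends, $a_H$ of them are in the formation of $(H,a_H)$. These are the only reserves needed by the middle subcalls. The number of unused reserves is then

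$$
\max\{|\mathcal A|,|\mathcal A'|\}-\sum_Ha_H\ \ge\ \sum_H\big(|\mathcal B'_H|-a_H\big),
$$

and all of them are on targets of $G$. Thus line 5 is feasible. Each last subcall starts with the required $|\mathcal B'_H|$ reserves and ends in the formation of $\mathcal B'_H$. The union of these formations is the formation of $\mathcal A'$.

The procedure is causal. The only partition with a future index that a call uses is $\mathcal P_{h-1}(t+B^{h-1})$, which is computed at the call's starting time $t$. Riding and flying use only the current snapshot.

**Step 3: The top level.** The set $[m]$ is trivially isolated. Suppose $\ell<\infty$. Since $B\ge v/(\Lambda\sigma)$, inequalities (4) and (5) show that the snapshots have diameter at most

$$
2\Delta+2\varepsilon\le uB^\ell\le4n\delta_\ell .
$$

So the top calls are valid. The first can start because everything is at the origin. Each later one can start by Step 2.

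Suppose $\ell=\infty$. During $[0,B^h]$ the snapshots have diameter at most $8uB^h$, so the level-$h$ top calls are valid there. Both $\mathcal P_h(0)$ and $\mathcal P_h(B^h)$ are computed at nonpositive times and equal $\{[m]\}$. The first top call at level $h+1$ therefore consists precisely of the first $B$ top calls at level $h$. Hence the prescriptions agree.

In both cases, every time is covered by a valid top call whose level $h$ satisfies $N\ge\Pi(n,h)$.

**Step 4: Speed.** A riding reserve moves at most $4u$ per block. A level-1 move has length at most $4u+4n\delta_1$.

A flight in a level-$h$ call lasts $(B-2)B^{h-2}\ge B^{h-1}/3$ blocks. Its two targets stay within $4n\delta_h$ of each other. Each step of the flight therefore has length at most

$$
4u+\frac{12n\delta_h}{B^{h-1}}=4u+192nBu\le200nBu .
$$

This bound also covers the other two kinds of motion.

**Step 5: Every cell has enough reserves.** Fix an integer time $t_0$. Let $c(S)$ be the number of colors that appear in $S\subseteq[m]$ at time $t_0$. Say that a call is *active* if its interval contains $[t_0,t_0+1]$. We prove by downward induction on $h$ that

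$$
\text{every cell }S\text{ in either plan of an active level-}h\text{ call has quota at least }\Pi(c(S),h). \tag{13}
$$

The top call satisfies (13) by Step 3. Consider an active call with $h\ge2$. Let $V$ be either a cell of $\mathcal B$ or one of the sets $H$. By Step 1, $V$ lies in a single cell $S$ of $\mathcal A$. It consists of all but $b-1$ of the clusters into which $S$ is refined, for some $b\ge1$.

These clusters are $\delta_{h-1}$-isolated at time $t_0$, and $\delta_{h-1}>2u$. No two of them share a color. Hence $c(S)\ge c(V)+b-1$. By (13) and (12), the quota of $S$ is at least

$$
\Pi\big(c(V)+b-1,h\big)\ge b\,\Pi\big(c(V),h-1\big).
$$

By (11), the total quota of $V$ in $\mathcal B$ is at least $\Pi(c(V),h-1)$.

The same argument applies to $\mathcal A'$ and $\mathcal B'$. Taking $V=H$ in both gives $a_H\ge\Pi(c(H),h-1)$. Thus every plan in line 4 satisfies the required inequality, which completes the induction.

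**Step 6: The assignment.** The active level-1 calls start at $t_0$. Their target sets partition $[m]$, and they hold disjoint sets of reserves.

Let $S$ be a cell in the starting plan of one of them. By (13), its quota is at least $\Pi(c(S),1)=c(S)$. By Step 2, that many reserves are on a target of $S$ at time $t_0$. Since $S$ is isolated, each color that meets $S$ lies entirely in $S$.

Assign the centers of these colors to distinct reserves in the formation of $S$. Each assigned reserve is within $4n\delta_1+u\le65nBu$ of its center. ∎

## Appendix D. Proofs of Lemma 4 and Corollary 1

**Construction.** Since $\Pi(n,\ell+1)>N$, there are positive integers $b_0,\dots,b_\ell$ with

$$
\sum_{h=0}^\ell(b_h-1)\le n-1,\qquad \prod_{h=0}^\ell b_h\ge N+1 .
$$

By (3), we also have $b_1\cdots b_\ell\le\Pi(n,\ell)\le N$.

Give targets $1,\dots,N+1$ distinct codewords $(d_\ell,\dots,d_0)$ with $0\le d_h<b_h$. Any further targets follow target 1 and are ignored below.

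A *level-$h$ class* is a maximal nonempty set of targets whose digits above position $h$ agree. Its *subclasses* are its nonempty subsets obtained by also fixing $d_h$. The level-$\ell$ class contains all $N+1$ targets. The subclasses of a level-0 class are single targets.

Put $T_h=\beta^hT$ and $\gamma_h=\sigma T_h/n$. A *level-$h$ episode* acts on a level-$h$ class whose members share a position $y$ on the line. It has three phases of $T_h$ slots each.

1. **Spread.** A target with digit $d_h$ moves at constant velocity from $y$ to its *station* $y+d_h\gamma_h$.
2. **Hold.** If $h=0$, nothing moves. If $h\ge1$, run $\beta/3$ successive level-$(h-1)$ episodes. Each acts on a subclass drawn afresh and uniformly at its start.
3. **Gather.** Reverse the spread.

Targets outside the class stay still. The motion in Lemma 4 is one level-$\ell$ episode.

Each target moves at most $\sigma d_h/n\le\sigma$ per slot. Its distance from the origin is at most $\sigma\sum_hT_h\le2\sigma T_\ell$. At most one episode of each level is in progress at any time, so there are at most $1+\sum_h(b_h-1)\le n$ distinct positions. This proves properties 1 and 2.

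**Shortages propagate.** Say that a level-$h$ episode on class $S$ is *short* if, at its start, fewer than $|S|$ agents are at distance less than $3vT_h$ from $y$. The level-$\ell$ episode is always short, because there are only $N$ agents.

Consider any time in the hold phase of a short episode, including its endpoints. The open balls of radius $\gamma_h/2$ around the stations are disjoint. An agent in one of them was, at the start of the episode, at a distance from $y$ less than

$$
(n-1)\gamma_h+\frac{\gamma_h}2+2vT_h\le\sigma T_h+2vT_h\le3vT_h .
$$

So these balls contain fewer than $|S|$ agents in total. By the pigeonhole principle:

> **(S)** At every time in the hold phase of a short episode, some subclass $S'$ has fewer than $|S'|$ agents at distance less than $\gamma_h/2$ from its station.

Let $h\ge1$. The choice of $\beta$ gives $3vT_{h-1}\le\gamma_h/2$. By (S), at the start of each sub-episode there is a subclass on which that sub-episode would be short.

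The subclass is drawn independently of the past and of the agents' current positions. Conditional on the parent being short, the sub-episode is therefore short with probability at least $1/b_h$. Consequently, each level-0 episode is short with probability at least

$$
\frac1{b_1\cdots b_\ell}\ge\frac1N .
$$

**Cost.** In a short level-0 episode, (S) shows that some target has no agent at distance less than $\gamma_0/2$. Hence $f_k(x_k)\ge\sigma T/(2n)$ in all $T$ slots of its hold phase.

There are $(\beta/3)^\ell$ level-0 episodes in the $3\beta^\ell T$ slots. The expected average cost is at least

$$
\frac{(\beta/3)^\ell\,T}{3\beta^\ell T}\cdot\frac1N\cdot\frac{\sigma T}{2n}=\frac{\sigma T}{6nN3^\ell}.
$$

This proves Lemma 4. ∎

*Proof of Corollary 1.* Run the same motion until the hold phase of the first level-0 episode ends, and then freeze the targets. This takes $\sum_{h=0}^\ell T_h+T\le2\beta^\ell T$ slots, since $\beta\ge6$ and $\ell\ge1$.

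Up to then, groups only split. They form at most $n$ final groups, and the members of each have followed a common trajectory from the origin. A clairvoyant agent follows each of these trajectories at speed at most $\sigma$.

The first level-0 episode is short with probability at least $1/N$. In that case, (S) gives the stated cost throughout its hold phase. ∎
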